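# Ad Hoc Teamwork in Markov Decision Processes: Teaching a Greedy Monte Carlo Learner by Failing on Purpose

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A teacher that knows a bandit problem can correct a greedy teammate just by pulling arms. We show that this remains possible when the task has state. The learner is greedy first-visit Monte Carlo control, and the teacher can only add its own genuine episodes to the learner's averages. The task is any episodic Markov decision process with countably many states, finite action sets, nonnegative rewards totaling at most 1, and expected length at most $H$. Suppose an optimal policy visits $K$ states, each with at most $A$ actions.

If the agents alternate, then almost surely finitely many teaching episodes make the learner exactly optimal from some point on. If the teacher may go first, $\tilde O(H^2K/\epsilon^2+HKA/\epsilon)$ episodes keep the learner $\epsilon$-optimal forever with high probability, however large the rest of the process is. For bounded $H\ge2$, the resulting regret is minimax optimal up to logarithmic factors. Both teachers take bad actions deliberately. For the second result this is necessary: with a fixed tie-breaking order, every teacher restricted to optimal actions can have linear regret on a process with logarithmically many states.

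**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]

**General Terms:** Algorithms, Theory

**Keywords:** Ad Hoc Teams, Teaching, Markov Decision Processes, Monte Carlo Control

## 1. INTRODUCTION

An ad hoc team agent must work with teammates that it cannot reprogram [12]. Stone and Kraus [14] studied a simple version of this problem, in which a knowledgeable teacher shares a bandit with a learner that always picks the best sample mean. Barrett and Stone [3] extended it to discounted infinite play. They showed that teaching can be worth its cost and that, when the learner has two arms, the teacher should never pull the worse one. Their first suggestion for future work was to move to tasks with state.

State changes the problem. A bandit arm has a fixed mean, so enough pulls make its estimate correct. The return after an action, in contrast, depends on what the agent does next. The learner's later mistakes can spoil the estimate of a correct action, and the teacher's skill can inflate the estimate of an action that the learner cannot safely use. It is therefore not clear that a sample-mean learner can be taught at all.

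We prove four results for episodic Markov decision processes with bounded returns and bounded expected length.

- **Teaching is always possible** with alternating turns, provided an optimal policy visits finitely many states (Theorem 1). The process may have cycles, and the learner may start with any history.
- **The cost depends on the size of the lesson.** If the teacher may go first, a polynomial number of episodes keeps the learner near-optimal forever. The bound counts only the states that the taught policy visits (Theorem 2).
- **Mistakes are necessary for this bound.** No teacher that takes only optimal actions has such a guarantee, whatever its timing (Theorem 3).
- **The bound is essentially tight** for bounded horizons (Theorem 4).

Section 2 gives an example, and Section 3 defines the model. Section 4 contains the first three results, and Section 5 determines the regret. Section 6 discusses earlier work, and Section 7 concludes.

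## 2. MOTIVATING EXAMPLE

Suppose that an old delivery robot rates each turn at each intersection by the average outcome of the trips that took that turn. It always takes the best-rated turn. A new robot with a complete map joins the team. The old robot adds the new robot's trips to its averages but accepts no other advice. The new robot also has a more valuable job of its own, so each teaching trip has a cost.

The obvious lesson is to drive the best route many times. However, consider a side street that is almost as good as the main road if it is driven well. The old robot may try it, succeed for a long time, and build up a rating that is slow to change. If it then begins to get lost there, the bad trips lower the ratings of all the correct turns that led to the side street. The robot abandons those turns as well, and the damage spreads back to the depot.

The new robot can prevent this by entering the side street and getting lost on purpose. Our teachers follow this idea. They demonstrate a wrong action together with the worst continuation that the learner could still produce.

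## 3. MARKOV DECISION PROCESS

The task has countably many states, each with a finite set of actions. An episode starts from a fixed distribution. Each action gives a random nonnegative reward and either leads to a random next state or ends the episode. We assume that, from every state and under every strategy:

- the total reward is at most 1, and
- the expected number of steps is at most an integer $H$.

A bandit has one state and $H=1$. A $\gamma$-discounted task with rewards in $[0,1]$ can be encoded by ending the episode with probability $1-\gamma$ at each step and paying only the last reward.

A *policy* assigns one action to each state, while a *strategy* may also use the history and random coins. Write $V^\sigma(s)$ for the expected return of policy $\sigma$ from $s$. Write $V(\sigma)$ for its average over the start state, and $V^*=\max_\sigma V(\sigma)$. For a bounded function $U$ on states, let

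$$Q_U(s,a)=E[r+U(s')\mid s,a],$$

where $U=0$ once the episode has ended.

By Markov's inequality, an episode lasts more than $2Hj$ steps with probability at most $2^{-j}$. Standard dynamic programming therefore applies [4, 9]. The largest and smallest expected returns satisfy Bellman's equation and are attained by policies, and so is the largest probability of reaching a given state. This remains true if some actions are removed.

**The learner.** Each episode gives one *sample* to every pair $(s,a)$ that occurs in it, namely the return from its first occurrence. Let $\hat Q(s,a)$ be the mean of these samples over both agents' episodes, with $\hat Q=+\infty$ for an untried pair. Before each of its episodes, the learner fixes a policy that maximizes $\hat Q(s,\cdot)$ at every state. This is first-visit Monte Carlo control [15] with the greedy rule of [3]. Ties may be broken arbitrarily, except in Section 4.3.

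**The teacher.** The teacher knows the process and sees all episodes. It chooses its own actions, but it cannot alter or hide a reward or a transition. With *alternating turns*, as in [3], it may take at most one episode before each episode of the learner. With *flexible turns*, it decides who takes each episode.

For a policy $\pi$ to be taught, let $K$ be the number of states that $\pi$ visits with positive probability. Let $A$ be the largest number of actions at those states. We assume that $K$ is finite and place no bound on the rest of the process.

LEMMA 1. *Suppose that at every step from some point of an episode on, the action $a$ taken at the current state $s$ satisfies $E[Q_U(s,a)\mid\text{history},s]\ge U(s)$. Then the expected return from that point is at least the value of $U$ there. A pair $(s,a)$ taken just before that point has expected return at least $Q_U(s,a)$. If the hypothesis holds with equality, so do the conclusions.*

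PROOF. The reward collected so far plus $U$ of the current state is a bounded submartingale, or a martingale in the case of equality. The episode ends almost surely. □

The *conditional mean* of a sample is its expectation given everything up to the moment its pair is taken. Its *noise* is the sample minus this mean.

LEMMA 2. *Fix a pair and a stopping time between episodes. Let $\xi_1,\xi_2,\dots$ be the noises of the pair's later samples. For $m,x>0$,*

$$P\big(\xi_1+\dots+\xi_n\le -x(m+n)/2\text{ for some }n\big)\le e^{-mx^2}.$$

*Also, the sum of these noises over $t$ episodes is $o(t)$ almost surely.*

PROOF. Each sample lies in $[0,1]$ and is determined before the pair's next sample begins. By Hoeffding's lemma, $\exp(-2x\sum_{j\le n}\xi_j-x^2n/2)$ is a supermartingale. On the stated event it reaches $e^{mx^2}$, so the maximal inequality gives the bound. The second claim is the strong law for bounded martingale differences. □

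## 4. TEACHING IN ARBITRARY PROCESSES

### 4.1 The teacher can always succeed with alternating turns

THEOREM 1. *Suppose an optimal policy $\pi$ visits finitely many states. With alternating turns and any finite initial history, there is a teacher for which the following holds almost surely. The teacher takes finitely many episodes, and the learner's policy has value $V^*$ in all but finitely many episodes.*

The teacher removes bad actions one at a time. It splits its visits to a state evenly between the correct action with the best continuation and a bad action with the worst one. The learner's samples may favor the bad action, but we will see that equal turns are enough to outweigh them.

**Definition 1.** *A ban list $B$ is a set of pairs $(s,a)$ such that $\pi$ visits $s$ and $a\ne\pi(s)$. A strategy respects $B$ if it never takes a pair in $B$. Let $U_B(s)$ be the least expected return from $s$ among strategies that respect $B$, and let $w_B$ be a policy that attains it at every state.*

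The function $U_B$ can only increase as $B$ grows. Call $B$ *complete* if $V(w_B)=V^*$. Every policy that respects a complete list is optimal.

Suppose $B$ is not complete, and write $U=U_B$. Then some state $s$ visited by $\pi$ has

$$g:=Q_U(s,\pi(s))-U(s)>0.$$

Otherwise $Q_U(s,\pi(s))=U(s)$ at every state that $\pi$ visits, and Lemma 1 gives $V(\pi)=V(w_B)$. Let $b=w_B(s)$. Since $Q_U(s,b)=U(s)$, we have $b\ne\pi(s)$.

The teacher starts with $B=\emptyset$. While $B$ is incomplete, it picks such an $s$ and runs the following *stage*, teaching in every round.

1. Follow a policy that respects $B$ and, subject to this, maximizes the probability $p$ of reaching $s$. Here $p>0$ because $\pi$ respects $B$.
2. On first reaching $s$, toss a fair coin. On heads, follow $\pi$ for the rest of the episode. On tails, follow $w_B$.
3. End the stage and add $(s,b)$ to $B$ once
$$\hat Q(s,b)\le U(s)+g/4,\qquad \hat Q(s,\pi(s))\ge U(s)+3g/4,$$
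and $(s,\pi(s))$ has at least $g^{-2}\ln(2KA)$ samples.

When $B$ is complete, the teacher stops teaching but keeps watching. If, after any episode, a banned pair $(s,b)$ has $\hat Q(s,b)\ge\hat Q(s,\pi(s))$, the teacher *restarts* with $B=\emptyset$. Thus every episode of either agent respects the list in force when it begins.

LEMMA 3. *Almost surely, every stage ends or is interrupted by a restart.*

PROOF. Suppose a stage lasts forever, and consider its first $t$ rounds. Let $R=V^\pi(s)-U(s)$. Since $U\le V^\pi$ and $\pi$ is optimal from $s$, we have $R\ge g$, and no sample at $s$ has conditional mean above $U(s)+R$.

The teacher adds $pt/2+o(t)$ samples to $(s,\pi(s))$, each with conditional mean $U(s)+R$. It adds $pt/2+o(t)$ samples to $(s,b)$, each with conditional mean $U(s)$.

Let the learner add $xpt$ samples to $(s,b)$ and $ypt$ samples to $(s,\pi(s))$. Each of its policies respects $B$, so it reaches $s$ with probability at most $p$. Each also uses only one action at $s$. Hence $x+y\le1+o(1)$. Its samples of $(s,\pi(s))$ have conditional mean at least $Q_U(s,\pi(s))=U(s)+g$.

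Samples from before the stage are negligible as $t\to\infty$, and so is the noise, by Lemma 2. Therefore

$$\hat Q(s,\pi(s))-U(s)\ge\frac{R/2+gy}{1/2+y}-o(1),\qquad \hat Q(s,b)-U(s)\le\frac{Rx}{1/2+x}+o(1).$$

The first fraction minus the second equals

$$\frac{R(1/4-xy)+gxy+gy/2}{(1/2+x)(1/2+y)}.$$

Because $x+y\le1+o(1)$, the denominator is at most $1+o(1)$ and $xy\le1/4+o(1)$. Since $R\ge g$, the numerator is at least $g/4-o(1)$.

So from some round on, the learner never chooses $b$ at $s$. Then $x\to0$, and the second fraction tends to 0, while the first is always at least $g$. The conditions in step 3 are eventually met, a contradiction. □

LEMMA 4. *Given the history when a pair is banned, the probability that this ban causes the next restart is at most $1/(2KA)$.*

PROOF. Let $U$, $g$ and $(s,b)$ belong to the stage that made the ban. Let $m$ be the number of samples of $(s,\pi(s))$ at that time. Until the next restart the list only grows. So $(s,b)$ receives no samples, and every new sample of $(s,\pi(s))$ has conditional mean at least $U(s)+g$.

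For $\hat Q(s,\pi(s))$ to fall to $U(s)+g/4$ after $n$ new samples, their noises must sum to at most $-g(m+n)/2$. By Lemma 2, this has probability at most $e^{-mg^2}\le1/(2KA)$. □

Fewer than $KA$ bans are made between restarts. Each attempt therefore ends in a restart with conditional probability at most $1/2$, so almost surely some attempt is never restarted. By Lemma 3, that attempt reaches a complete list in finite time. The teacher then stops, and all later policies of the learner are optimal. This proves Theorem 1.

### 4.2 A teacher that goes first needs few episodes

THEOREM 2. *Let $\pi$ be any policy with parameters $K$ and $A$, and let $\epsilon,\delta\in(0,1)$. Starting from an empty history, a teacher can take the first*

$$N=O\!\left(\Big(\frac{H^2K\log(3K/\delta)}{\epsilon^2}+\frac{HKA}{\epsilon}\Big)\log\frac3\epsilon\right)$$

*episodes and then leave, with the following guarantee. With probability at least $1-\delta$, every policy $\sigma$ that the learner ever uses has $V(\sigma)\ge V(\pi)-\epsilon$.*

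The idea is to construct a value function $U$, slightly below $V^\pi$, that the teacher can reproduce exactly and the learner never falls below. The teacher's failures then make the bad actions look bad without pulling the expected return of any correct action below $Q_U$.

Set

$$\ell=2H\lceil\log_2(3/\epsilon)\rceil+1,\qquad \Lambda=\ln(3K/\delta),\qquad N=\left\lceil\frac{108\Lambda\ell KH}{\epsilon^2}+\frac{48AK\ell}{\epsilon}\right\rceil .$$

Let $d(s)$ be the expected number of visits of $\pi$ to $s$ in steps $1,\dots,\ell-1$, so that $\sum_s d(s)\le H$. When $d(s)>0$, put

$$n_s=\frac{Nd(s)}{\ell},\qquad \eta(s)=\sqrt{\frac{12\Lambda}{n_s}}+\frac{16A}{n_s}.$$

**Definition 2.** *A state is covered if $d(s)>0$ and $\eta(s)\le1$.*

LEMMA 5. *There is a function $U$ with $0\le U\le V^\pi$ such that*

$$U(s)=\begin{cases}\max\{Q_U(s,\pi(s))-\eta(s),\ \min_aQ_U(s,a)\}&\text{if }s\text{ is covered},\\ \min_aQ_U(s,a)&\text{otherwise}.\end{cases}$$

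*Its average over the start state is at least $V(\pi)-\epsilon$.*

PROOF. The right side defines a monotone operator on $U$. It sends 0 to a nonnegative function and sends $V^\pi$ to a function that is at most $V^\pi$. Its iterates from 0 therefore increase to a limit between 0 and $V^\pi$. The limit is a fixed point by monotone convergence, since action sets are finite.

Let $D=V^\pi-U$, which lies in $[0,1]$. Whenever $d(s)>0$,

$$D(s)\le\eta(s)+E[D(s')\mid s,\pi(s)].$$

For covered states this follows from the equation for $U$. For the others it holds because $\eta(s)>1$. Apply this inequality along the first $\ell-1$ steps of $\pi$. The episode lasts longer with probability at most $\epsilon/3$. By Cauchy–Schwarz, the average of $D$ over the start state is at most

$$\frac\epsilon3+\sum_sd(s)\eta(s)\le\frac\epsilon3+\sqrt{\frac{12\Lambda\ell KH}{N}}+\frac{16AK\ell}{N}\le\epsilon.\qquad\square$$

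**Definition 3.** *An action $b$ is harmful at $s$ if $Q_U(s,b)<U(s)$. Its gap is $g(s,b)=Q_U(s,\pi(s))-Q_U(s,b)$. It is discredited if $\hat Q(s,b)\le Q_U(s,b)+g(s,b)/3$.*

The equation for $U$ has three consequences.

- The action $\pi(s)$ is never harmful.
- A state with no harmful action has an action with $Q_U(s,a)=U(s)$.
- A state with a harmful action $b$ is covered, and it satisfies $U(s)=Q_U(s,\pi(s))-\eta(s)$ and $\eta(s)<g(s,b)\le1$.

Order the harmful actions at each state. At the start of an episode, the *current* action of a state is its first harmful action that is not discredited, or its last one if all are discredited.

In each of its $N$ episodes, the teacher draws $J$ uniformly from $\{1,\dots,\ell\}$ and follows $\pi$ before step $J$. From step $J$ on, it acts as follows.

1. At a state with no harmful action, take an action with $Q_U(s,a)=U(s)$.
2. At any other state, take the current action $b$ with probability $\eta(s)/g(s,b)$, and otherwise take $\pi(s)$.

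In both cases the expected value of $Q_U(s,a)$ is exactly $U(s)$. Before step $J$ it is at least $U(s)$. By Lemma 1, each of the teacher's samples of a harmful pair has conditional mean exactly $Q_U(s,b)$. Each of its samples of $(s,\pi(s))$ has conditional mean at least $Q_U(s,\pi(s))$.

LEMMA 6. *Fix a state $s$ that has a harmful action. With probability at least $1-e^{-\Lambda}$, all its harmful actions are discredited after the $N$ episodes.*

PROOF. Write $\eta=\eta(s)$. Consider an episode with current action $b$ and gap $g$. Let $Y=G-Q_U(s,b)-g/3$ if the episode gives $(s,b)$ a sample $G$, and let $Y=0$ otherwise.

The state at step $J$ is $s$ with probability at least $d(s)/\ell$. So a sample occurs with probability $q\ge d(s)\eta/(\ell g)$. Given that it occurs, Hoeffding's lemma and $\eta<g$ bound the expectation of $e^{\eta Y}$ by $e^{\eta^2/8-\eta g/3}\le e^{-\eta g/5}$. Since $\eta g\le1$, we have $1-e^{-\eta g/5}\ge\eta g/6$. Hence

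$$E[e^{\eta Y}\mid\text{earlier episodes}]\le1-\frac{q\eta g}{6}\le\exp\Big(-\frac{d(s)\eta^2}{6\ell}\Big).$$

If $\Sigma$ is the sum of $Y$ over the $N$ episodes, then $E[e^{\eta\Sigma}]\le e^{-n_s\eta^2/6}$.

Suppose some harmful action is not discredited at the end, and take the first such action. Its own terms in $\Sigma$ have a nonnegative sum. Later actions were never sampled. Each earlier action stopped being sampled as soon as its sum became nonpositive, so its sum is at least $-4/3$. Thus $\Sigma\ge-4A/3$. By Markov's inequality, this has probability at most

$$\exp\big(4A\eta/3-n_s\eta^2/6\big)\le e^{-\Lambda},$$

because $n_s\eta^2/12$ is at least $\Lambda$ and also at least $4A\eta/3$. □

LEMMA 7. *Fix a covered state $s$. With probability at least $1-2e^{-\Lambda}$, at all times after the $N$ episodes the pair $(s,\pi(s))$ has samples whose average noise exceeds $-\eta(s)/2$.*

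PROOF. In each teaching episode, independently, the state at step $J-1$ is $s$ with probability $d(s)/\ell$. This event gives the pair a sample. By Chernoff's bound, the pair receives at least $m=n_s/2$ samples, except with probability $e^{-n_s/8}$.

If the average noise is at most $-\eta(s)/2$ after some $n\ge m$ samples, then the noise sum is at most $-(\eta(s)/2)(m+n)/2$. By Lemma 2, this has probability at most $e^{-n_s\eta(s)^2/8}$. Both probabilities are at most $e^{-\Lambda}$, since $n_s\ge n_s\eta(s)^2\ge12\Lambda$. □

With probability at least $1-3Ke^{-\Lambda}=1-\delta$, the conclusions of Lemmas 6 and 7 hold at every state to which they apply. On this event, we show by induction that no policy of the learner contains a harmful action.

Suppose this is true of its earlier policies. Then no harmful pair has been sampled since the teacher left, so all of them are still discredited. By Lemma 1, the learner's samples of $(s,\pi(s))$, like the teacher's, had conditional mean at least $Q_U(s,\pi(s))$. Every harmful pair $(s,b)$ therefore satisfies

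$$\hat Q(s,b)\le Q_U(s,\pi(s))-\tfrac23g(s,b)<Q_U(s,\pi(s))-\tfrac12\eta(s)<\hat Q(s,\pi(s)).$$

So the next policy also avoids harmful actions. Lemma 1 now gives $V^\sigma\ge U$ for every policy $\sigma$ that the learner uses, and Lemma 5 completes the proof of Theorem 2.

### 4.3 The teacher should sometimes take suboptimal actions

Call a teacher a *demonstrator* if it takes only optimal actions. In this subsection, the learner breaks ties, including ties among untried actions, by a fixed order of the actions.

THEOREM 3. *Let $N,M,L$ be positive integers with $(1+M/(2N))^{L-1}>2N$. There is a deterministic process with $2L+1$ states and $H=2L$, whose optimal policy has $K=L+1$ and $A=3$, with the following property. Suppose the history starts empty and a demonstrator takes fewer than $N$ episodes, at any times it chooses. Then from the learner's $(M+4)$-th episode on, the learner always receives at most half of the optimal return.*

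The process is a chain with a detour at each link. The detours first collect good ratings and then start to fail. Failures at one detour lower the estimates of all earlier correct actions, which makes the earlier detours fail for longer.

Let $\beta=1/(20NL)$. Episodes start at $s_1$, and Table 1 lists the actions in tie-breaking order. Returns are at most $1+L\beta\le2$. Halving all rewards puts the process in our model without changing any choice.

| State | Actions |
|---|---|
| $s_h$, $1\le h\le L$ | *forward:* reward $\beta$, go to $s_{h+1}$; *detour:* go to $u_h$; at $s_1$ only, *quit:* end with reward $1/2$ |
| $s_{L+1}$ | end with reward 1; end with reward 0 |
| $u_h$, $1\le h<L$ | $M$ good actions that go to $s_{h+1}$; then $M+2N+1$ bad actions that end the episode |
| $u_L$ | $M$ good actions that end with reward 1; then $M+2N+1$ bad actions that end the episode |

Table 1: The process for Theorem 3. Rewards that are not listed are 0.

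PROOF. The only optimal episode goes forward throughout and collects $1+L\beta$. The very first episode is of this kind, whoever takes it. Let $n$ count the optimal episodes so far. We will see that the learner produces no further ones, so $1\le n\le N$.

After that first episode, the learner's next three episodes are forced.

1. It tries every detour and receives 1.
2. It tries *quit*.
3. It goes forward throughout and tries the zero action at $s_{L+1}$.

Each forward estimate is now at most $L\beta+n/(n+1)<1$, while each detour estimate is 1. So the learner takes all the detours in its next $M-1$ episodes. After at most $M+3$ of its episodes, it has tried all the good actions at every $u_h$.

We claim that in every later episode the learner either quits or takes a detour followed by an untried bad action. Assume that this has held so far. Let $z_h$ count the episodes that ended badly at $u_h$, and put $Z_h=1+\sum_{j>h}z_j$. Then

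$$\hat Q(s_h,\text{detour})=\frac{M}{M+z_h},\qquad \hat Q(s_h,\text{forward})\le L\beta+\frac{N}{N+Z_h}.$$

Since *quit* has estimate $1/2$, the learner takes the detour at $s_1$ only if $z_1\le M$. It goes forward at $s_1$ only if $Z_1\le2N$. In either case, any $u_h$ that it enters still has an untried bad action.

It remains to rule out going forward at every $s_h$. In that case $1\le Z_h\le2N$ for all $h$, so

$$\frac{2N}{2N+Z_h}-\frac{N}{N+Z_h}=\frac{NZ_h}{(2N+Z_h)(N+Z_h)}\ge\frac1{12N}>L\beta.$$

Choosing forward at $s_h$ then requires $M/(M+z_h)<2N/(2N+Z_h)$, that is, $z_h>MZ_h/(2N)$. Since $Z_{h-1}=Z_h+z_h$ and $Z_L=1$, we get

$$Z_1\ge\Big(1+\frac M{2N}\Big)^{L-1}>2N,$$

a contradiction. This proves the claim, and each of these later episodes has return at most $1/2$. □

After the rewards are halved, the learner loses at least $1/4$ in each such episode. Two choices of parameters are informative.

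- Take $L=2$ and $M=4N^2$. Then $K=A=3$ and $H=4$, while $N$ is arbitrary. So no number of demonstrations depending only on $K,A,H,\epsilon,\delta$ gives the guarantee of Theorem 2.
- Take $N=T+1$ and $M=\lceil T/4\rceil$. Then $L=O(\log T)$ suffices. The learner loses $\Omega(T)$ over its first $T$ episodes, even if the teacher demonstrates before every one of them.

## 5. THE COST OF TEACHING

In [3], teaching means giving up a better private arm. We model this by charging 1 for each episode of the teacher. An episode in which the learner uses $\sigma$ costs $V^*-V(\sigma)$. The *regret* is the expected total cost of $T$ episodes, with flexible turns and an empty initial history.

Consider all processes with length bound $H$ that have an optimal policy with parameters at most $K$ and $A$. Let $\mathcal R(T)$ be the worst case, over these processes, of the regret of the best teacher.

THEOREM 4. *There are absolute constants $c,C>0$ such that, for $K,A,H\ge2$ and $T\ge CKA$,*

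$$c\Big(K^{1/3}T^{2/3}+\sqrt{KAT}\Big)\le\mathcal R(T)\le C\Big((H^2K)^{1/3}(T\log T)^{2/3}+\sqrt{HKAT\log T}\Big).$$

For the upper bound, put

$$\epsilon=\Big(\frac{H^2K\log^2T}{T}\Big)^{1/3}+\sqrt{\frac{HKA\log T}{T}}.$$

If $\epsilon\ge1$, the trivial bound $T$ suffices. Otherwise, apply Theorem 2 with $\delta=1/T$. Then $N=O(\epsilon T)$, and the regret is at most $N+\epsilon T+1$. In particular, on the second family of processes in Section 4.3, our teacher has regret $\tilde O(T^{2/3})$, while every demonstrator has regret $\Omega(T)$.

The lower bound follows from two examples. In the first, noise hides the correct action.

LEMMA 8. $\mathcal R(T)=\Omega(K^{1/3}T^{2/3})$.

PROOF. Let $m=\lfloor(T/(6K))^{2/3}\rfloor$, which is large when $C$ is, and let $\Delta=m^{-1/2}$. Each episode has one step, at a state drawn uniformly from $K$ states. At each state, one action pays $1/2$ and the other pays a Bernoulli reward with mean $1/2+\Delta$. As in [3], fix each action's sequence of payoffs in advance.

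Call a state *hard* if, for every $j\in[m,2m]$, the first $j$ payoffs of its better action average below $1/2$. This happens if the centered sum is below $-3\sqrt m$ at $j=m$ and moves by less than $\sqrt m$ over the next $m$ payoffs. By the Berry–Esseen theorem and Kolmogorov's inequality, a state is hard with probability at least an absolute constant.

At a hard state, the learner never takes the better action while its sample count lies in $[m,2m]$. So either the teacher takes at least $m$ episodes there, or all but $2m$ visits use the worse action.

By Chebyshev's inequality, the state has at least $T/(2K)\ge3m^{3/2}$ visits with probability at least $1/2$, independently of its payoffs. If it is also hard, its cost is at least $\min\{m,\Delta m^{3/2}\}=m$. Summing over the states gives $\Omega(Km)$. □

In the second example the rewards are deterministic. The correct action is hidden by the exploration that follows it.

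LEMMA 9. $\mathcal R(T)=\Omega(\sqrt{KAT})$.

PROOF. Let $W=(K-1)(A-1)$ and $\Delta=\sqrt{W/T}$, which is at most $1/32$ when $C$ is large. At the start state, *quit* pays $1-\Delta$, and *go* moves to one of $K-1$ states uniformly. Each of those states has one action paying 1 and $A-1$ actions paying 0. All actions except *go* end the episode.

Call an episode *early* if fewer than $W/2$ zero actions have been tried when it begins. In an early episode, at least half of the $K-1$ states have an untried action. So each early choice of *go* by the learner tries a new action with probability at least $1/2$. These states have at most $2W$ actions in total, so the learner makes at most $4W$ such choices in expectation. With probability at least $1/2$, it makes at most $8W$. Assume that this event holds.

After the early episodes, $\hat Q(\text{go})\le1-W/(2n)$, where $n$ is the sample count of *go*. The learner can therefore choose *go* again only if $n\ge W/(2\Delta)$. If it does, the teacher has taken at least $W/(2\Delta)-8W\ge W/(4\Delta)$ episodes. If it does not, all but $8W$ episodes cost at least $\Delta$, for a total of at least $\Delta T/2$. In both cases the cost is at least $\sqrt{WT}/4$, and $W\ge KA/4$. □

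## 6. RELATED WORK

The teacher–learner model is due to Stone and Kraus [14] and is developed further in [3, 13]. These papers treat bandits, where the mean of a sample does not depend on either agent's later behavior.

Other work teaches sequential tasks with different learners or stronger teachers. Cakmak and Lopes [5] choose optimal demonstrations for a learner that infers rewards from them. Zhang et al. [19] teach Q-learning, but their teacher sets the rewards. Walsh and Goschin [17] teach a model by choosing inputs whose outcomes the teacher cannot control. They stop sampling once an estimate is acceptable, an idea that we use in Lemma 6.

Ross and Bagnell [10] and Song et al. [11] show that good outside data can replace deliberate exploration. Their learners refit a model or a value function by dynamic programming, and their bounds depend on the complexity of the fitted class. Our learner is fixed in advance and never revises an old return. Laskey et al. [8] add noise to demonstrations so that an imitator sees how to recover from errors. Our teacher deliberately fails to recover.

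The convergence of Monte Carlo control is delicate. Bertsekas and Tsitsiklis [4] give an example in which nonuniform updates cause oscillation. Tsitsiklis [16] proves convergence under synchronous or uniform updates. Wang et al. [18] prove it with exploring starts when optimal policies never revisit a state. Theorem 1 needs neither condition, but it uses an informed teammate. Banihashem et al. [2] study how fluctuations of sample means trap greedy bandit learners, which is the mechanism behind Lemma 8.

Two ingredients of Theorem 2 come from elsewhere. Changing policy at a random step is used by Kakade and Langford [7]. Taking an action with probability inversely proportional to its gap is due to Abe and Long [1]; see also [6]. To our knowledge, the equal-turns argument of Lemma 3, the reproducible value function of Lemma 5, and the separation in Theorem 3 are new.

## 7. CONCLUSIONS AND FUTURE WORK

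In episodic tasks with bounded returns and bounded expected length, a greedy sample-mean learner can be taught through genuine experience alone, provided an optimal policy visits finitely many states. When the teacher controls the timing, the cost is governed by the size of that policy, and we have determined it up to logarithms and powers of $H$. The advice from two-armed bandits, never to show the worse action, does not carry over. Achieving this cost can require deliberate failure.

Several questions remain open. Theorem 1 gives no rate, and we do not know whether polynomial bounds hold with strictly alternating turns. Its proof uses equal turns exactly, so it is natural to ask whether a slower teacher can always succeed. The dependence on $H$ in Theorem 4 is also unresolved, as is the case of learners that generalize across states.
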